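\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp Convergence of Langevin Sampling with Birth-Death Process under Partial Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tan and Lu proved exponential convergence for the mean-field limit of Langevin sampling with a birth-death process and an exploration component (BDEC). Their theorem needs a compact domain and a proposal that dominates a multiple of the target everywhere. We remove both restrictions. We ask for domination only on part of the space, together with a Poincar\'e inequality with gap $\lambda$ modulo that part. The $\chi^2$-divergence then decays with exponent $\min\{2(1+\gamma),\,4\lambda+4\sqrt{\lambda}\}$, where $\gamma$ is the spectral gap of the sampler without birth-death. The waiting time is of order $\lambda^{-1/2}$ plus a logarithm of the domination constant. It does not depend on the initial distribution, and all other constants are universal. Examples show that the exponent and the order of the resulting mixing time are optimal. In the setting of Tan and Lu, the result removes the loss in their exponent and makes their bound uniform in the initial distribution. With no exploration at all, it shows that birth-death turns a spectral gap $\lambda\ll1$ into the rate $4\sqrt\lambda$, without any convexity.
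\end{abstract}

\bigskip

\noindent\textbf{Keywords:} birth-death, exploration process, Poincar\'e inequality, Fisher--KPP front

\medskip

\noindent\textbf{MSC Codes:} 65C05, 35K57, 35B40, 60J60

\section{Introduction}

Sampling a multimodal density $\pi\propto e^{-V}$ is hard for methods that move locally. Langevin dynamics relaxes at the rate of its spectral gap, and energy barriers make this gap exponentially small. A birth-death process \cite{LLN} helps by moving mass between regions that are already occupied, but it cannot create mass in an empty region. Tan and Lu \cite{TL} therefore added an exploration component, adapted from \cite{ALPS}. A hotter chain locates modes, a Gaussian mixture $\hat\rho_t$ is fitted to them, and this mixture is used as a Metropolis--Hastings proposal with frequency $\tau_2$. They call the method BDEC.

Their main result \cite[Theorem 3.5]{TL} concerns the mean-field law $\rho_t$ on a compact periodic domain $\Omega$. If
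\begin{equation}\label{eq:full}
\inf_{x\in\Omega}\frac{\hat\rho_t(x)}{\pi(x)}\ge c>0\qquad\text{for all }t\ge t_0,
\end{equation}
then $D_t=\chi^2(\rho_t\,|\,\pi)$ satisfies $D_t\le D_{t_*}e^{-2(1+\tau_2c-\delta)(t-t_*)}$ after a time $t_*$, which diverges as $\delta\to0$.

On $\R^d$, condition \eqref{eq:full} fails whenever the target has a heavier tail than the proposal. This can happen even for one strongly log-concave mode, if the curvature at the mode exceeds the curvature at infinity. It is argued informally in \cite[Remark 3.10]{TL} that tails should be harmless, because they carry little mass. The part of the space missed by the proposal must, however, be filled by diffusion and birth-death, and the proof in \cite{TL} discards the dissipation due to diffusion. A sharper analysis that uses it is left open in \cite[Section 5]{TL}.

\paragraph{Our contribution}
We determine how fast the two mechanisms together fill the unexplored region. Condition \eqref{eq:full} is replaced by Assumption~\ref{asp}, in which a number $\lambda\in(0,\infty]$ measures the strength of diffusion outside the explored set. Condition \eqref{eq:full} gives $\lambda=\infty$. Theorem~\ref{thm:main} improves \cite[Theorem 3.5]{TL} in three ways.
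\begin{itemize}
\item It holds on $\R^d$ and allows $\inf\hat\rho_t/\pi=0$. For a mixture target, $\lambda$ can be taken close to the spectral gap \emph{within} the components. This gives a mixing time that does not depend on the barriers or on the distances between modes (Corollary~\ref{cor:mixture}).
\item It gives the optimal exponent $\min\{2(1+\gamma),4\lambda+4\sqrt\lambda\}$. The second term describes a nonlinear effect that linearization at $\pi$ does not detect. In particular, tails can matter: for a smooth log-concave target whose only mode has been found, the exponent can be arbitrarily far below $2$ in ratio (Section~\ref{sec:logistic}).
\item The bound is uniform over initial distributions, however large their $\chi^2$-divergence is.
\end{itemize}

\paragraph{Related works}
For birth-death driven by relative entropy, Lu, Lu and Nolen \cite{LLN} obtained an exponent close to $2$ from a warm start and a pointwise lower bound on $\rho_0/\pi$. Lu, Slep\v{c}ev and Wang \cite{LSW} weakened these hypotheses. They also treated the pure $\chi^2$ birth-death dynamics of \cite{LWZ}, under a lower bound on the density ratio. Functional inequalities for the related Fisher--Rao and Hellinger--Kantorovich gradient flows are studied in \cite{KV,CCHHW,MZ}. The constants in \cite{KV} depend on a bounded domain and on the initial datum, and the rate in \cite[Theorem 4.4]{MZ} is the larger of the rates of transport and reaction taken separately.

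More recently, Crucinio and Pathiraja \cite{CP} proved an additive rate without a warm start, in the form conjectured in \cite{DP}. Their result is for the relative entropy flow, with strongly log-concave target and initial law under further curvature conditions. For the $\chi^2$ birth-death term used in BDEC, we find that the rates add only when $\lambda$ is large enough. For small $\lambda$ we find a square-root acceleration instead. Such an acceleration is known for underdamped Langevin dynamics with a convex potential \cite{CLW}. We are not aware of an earlier bound of this kind for birth-death sampling.

Several ideas in the proofs are borrowed. The underlying mechanism is the Fisher--KPP front \cite{Fisher,KPP}, and our truncation of a Lyapunov function at low densities is in the spirit of the cutoff of Brunet and Derrida \cite{BD}. Applying a Poincar\'e inequality to the logarithm of a solution goes back to Nash \cite{Nash}. Poincar\'e inequalities with a local remainder appear in \cite{BBCG}, and the use of spectral gaps of mixture components is standard in the analysis of tempering \cite{GLR}. The computation of $dD_t/dt$ is from \cite{TL}, and Lemma~\ref{lem:fill} is an integrated form of \cite[Lemma 3.4]{TL}. The new ingredients are Lemmas~\ref{lem:halve} and~\ref{lem:front}.

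\section{The Dynamics}

\subsection*{Notations}
\begin{itemize}
\item $\Omega$ is $\R^d$ or a flat torus, $V$ is locally Lipschitz, and $\pi\propto e^{-V}$ is a probability density. A density and its measure share a symbol.
\item $H^1(\pi)$ is the space of $f\in L^2(\pi)$ with $\nabla f\in L^2(\pi)$. Smooth compactly supported functions are dense in it. We say that $\pi$ has spectral gap at least $\lambda$ if $\lambda\Var_\pi f\le\int|\nabla f|^2d\pi$ on $H^1(\pi)$.
\item $\hat\rho_t$ is the proposal. It may be any jointly measurable family of probability densities.
\item $g_t=\rho_t/\pi$, $\ \hat g_t=\hat\rho_t/\pi$, $\ \bar g_t=\int g_t^2\,d\pi$, and $D_t=\bar g_t-1=\Var_\pi g_t$.
\item $\cL=\Delta-\nabla V\cdot\nabla$ is the Langevin generator.
\item $R_t(x,y)=\min\{\hat g_t(x),\hat g_t(y)\}$. The Metropolis--Hastings generator and its Dirichlet form are
\begin{align*}
\cK_tf(x)&=\int R_t(x,y)\,(f(y)-f(x))\,\pi(dy),\\
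\cE_t(f,h)&=\frac12\iint R_t(x,y)\,(f(x)-f(y))(h(x)-h(y))\,\pi(dx)\pi(dy).
\end{align*}
\item $C$ is a universal constant, which may change from line to line.
\end{itemize}

\subsection{The mean-field equation}

In terms of the relative density, the mean-field BDEC dynamics of \cite[Section 3.1]{TL} is
\begin{equation}\label{eq:g}
\partial_tg_t=\cL g_t+\tau_2\cK_tg_t+\tau_1g_t(\bar g_t-g_t),\qquad \tau_1>0,\quad\tau_2\ge0 .
\end{equation}
As in \cite{TL}, we set $\tau_1=1$. Other values follow by scaling (Remark~\ref{rm:scaling}).

By a solution we mean a bounded weak solution
\[
g\in C([0,\infty);L^2(\pi))\cap L^2_{\rm loc}([0,\infty);H^1(\pi)),\qquad
\partial_tg\in L^2_{\rm loc}([0,\infty);H^1(\pi)^*),
\]
with $g_t\ge0$ and $\int g_t\,d\pi=1$. Each bounded $g_0\ge0$ of mean one gives exactly one solution (Appendix~\ref{app:wp}). This includes the classical periodic solutions considered in \cite{TL}. The function $g_0$ may vanish on most of $\Omega$, and none of our upper bounds involves $\|g_0\|_\infty$.

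\subsection{Dissipation of convex functionals}

Let $\Phi\in C^1([0,\infty))$ have a Lipschitz, piecewise $C^1$ derivative. By the chain rule for weak solutions, $t\mapsto\int\Phi(g_t)\,d\pi$ is absolutely continuous, and for almost every $t$,
\begin{equation}\label{eq:diss}
-\frac{d}{dt}\int\Phi(g)\,d\pi=\int\Phi''(g)|\nabla g|^2d\pi+\tau_2\,\cE_t(g,\Phi'(g))+\int\Phi'(g)\,g\,(g-\bar g)\,d\pi .
\end{equation}
Since $g(x)-\bar g=\int g(y)(g(x)-g(y))\,\pi(dy)$, the last integral equals
\begin{equation}\label{eq:sym}
\frac12\iint g(x)g(y)\,\bigl(g(x)-g(y)\bigr)\bigl(\Phi'(g(x))-\Phi'(g(y))\bigr)\,\pi(dx)\pi(dy).
\end{equation}
If $\Phi$ is convex, all three terms on the right of \eqref{eq:diss} are therefore nonnegative. The choices $\Phi(z)=(|z-1|-a)_+^2$ with $a\ge0$ show that $D_t$ and $\|g_t-1\|_\infty$ are nonincreasing.

\section{Theoretical Analysis}

\subsection{Main results}

We ask the proposal to cover only part of the space, and leave the rest to the diffusion.

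\begin{assumption}[Partial exploration]\label{asp}
There are $t_0\ge0$, $\lambda\in(0,\infty]$ and $b,c\ge0$ such that, for all $t\ge t_0$, the explored set $A_t=\{\hat g_t\ge c\}$ satisfies $\pi(A_t)\ge1/2$ and
\begin{equation}\label{eq:asp}
\Var_\pi f\le\frac1\lambda\int|\nabla f|^2d\pi+b\int_{A_t}f^2\,d\pi\qquad\text{for all }f\in H^1(\pi).
\end{equation}
If $b>0$, we require $\tau_2c>0$ and put $\kappa=\tau_2c/b$. If $b=0$, we put $\kappa=\infty$.
\end{assumption}

The assumption stays true when $\lambda$ is lowered. We also fix a number $\gamma\ge0$ such that
\begin{equation}\label{eq:gamma}
\gamma\Var_\pi f\le\int|\nabla f|^2d\pi+\tau_2\,\cE_t(f,f)\qquad\text{for all }f\in H^1(\pi),\ t\ge t_0 .
\end{equation}
The value $\gamma=0$ is always allowed. There are two extreme cases, and Section~\ref{sec:discussion} treats cases between them.
\begin{itemize}
\item \emph{Full exploration.} Under \eqref{eq:full} we have $A_t=\Omega$, so we may take $\lambda=\infty$, $b=1$ and $\kappa=\tau_2c$. Since $R_t\ge c$, we may take $\gamma=\tau_2c+\lambda_\pi$, where $\lambda_\pi\ge0$ is the spectral gap of $\pi$.
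\item \emph{No exploration.} If $\pi$ has spectral gap at least $\lambda$, we may take $b=c=0$ and $\gamma=\lambda$, for any proposal and any $\tau_2\ge0$.
\end{itemize}
The exponent and the time scale in our results are
\begin{equation}\label{eq:const}
r_*=\min\{2(1+\gamma),\,\nu\}\quad\text{with}\quad\nu=4\lambda+4\sqrt\lambda,
\qquad\qquad T=\frac1{\sqrt\lambda}+\log\Bigl(e+\frac1\kappa\Bigr).
\end{equation}
Note that $T\ge1$.

The first lemma says that every solution enters a fixed neighborhood of $\pi$ in time $O(T)$.

\begin{lemma}\label{lem:halve}
There is a universal constant $C_0$ such that, under Assumption~\ref{asp}, every solution satisfies
\[
D_t\le2^{-k}\min\{1,D_{t_0}\}\qquad\text{for all integers }k\ge0\text{ and all }t\ge t_0+C_0(k+1)T .
\]
\end{lemma}

Under partial exploration, $\inf g_t$ may be zero for all time. We control instead the mass of the region where $g_t$ is very small.

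\begin{lemma}\label{lem:front}
Let Assumption~\ref{asp} hold with $\lambda<\infty$. Let $\eta\in(0,1/2]$, and suppose that $D_{t_1}\le\eta/8$ at some time $t_1\ge t_0$. Put
\begin{equation}\label{eq:ell}
\ell=\log\max\Bigl\{\frac2\eta,\frac{16\lambda}\kappa\Bigr\}+\frac2\eta\Bigl(1+\frac1{\sqrt\lambda}\Bigr)+1 .
\end{equation}
Then
\[
\pi(g_t\le e^{-\ell})\le8D_{t_1}e^{-(1-\eta)\nu(t-t_1)}\qquad\text{for all }t\ge t_1 .
\]
\end{lemma}

Up to an error of this size, birth-death then raises $g_t$ from $e^{-\ell}$ to nearly $1$. This step needs no assumption.

\begin{lemma}\label{lem:fill}
For every solution, all $s,u\ge0$ and all $\ell>0$,
\[
\int\bigl(1-e^{-u}-g_{s+\ell+u}\bigr)_+\,d\pi\le\pi(g_s\le e^{-\ell}).
\]
\end{lemma}

Together, the three lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} and \eqref{eq:gamma} hold, and let $g_t$ be any solution of \eqref{eq:g} with $\tau_1=1$.
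\begin{enumerate}[(i)]
\item For every $\delta\in(0,1/2]$, with $t_*=t_0+CT/\delta$ and $C$ universal,
\begin{equation}\label{eq:main}
D_t\le\min\{1,D_{t_0}\}\,\exp\{-(1-\delta)\,r_*\,(t-t_*)\}\qquad\text{for all }t\ge t_* .
\end{equation}
\item If $\nu>2(1+\gamma)$, then \eqref{eq:main} holds with $\delta=0$, for a waiting time $t_*-t_0$ that depends only on $\lambda$, $\gamma$ and $\kappa$. If $\nu\ge16(1+\gamma)$, and in particular if $\lambda=\infty$, one can take
\[
t_*=t_0+C\log\Bigl(e+\frac{1+\gamma}\kappa\Bigr).
\]
\end{enumerate}
\end{theorem}

We first compare this with \cite[Theorem 3.5]{TL}. Under \eqref{eq:full}, part (ii) with $\gamma=\kappa=\tau_2c$ gives
\[
D_t\le\min\{1,D_{t_0}\}\,e^{-2(1+\tau_2c)(t-t_*)}\qquad\text{for }t\ge t_*=t_0+C\log\Bigl(e+\frac1{\tau_2c}\Bigr).
\]
The waiting time has the same order in $\tau_2c$ as in \cite{TL}. The exponent has no loss $\delta$, the prefactor is at most one for every initial law, and $\Omega$ may be $\R^d$. The choice $\gamma=\tau_2c+\lambda_\pi$ adds $2\lambda_\pi$ to the exponent.

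In the other extreme case, suppose only that $\pi$ has spectral gap at least $\lambda$. Then $T=1+\lambda^{-1/2}$ and
\[
r_*=\begin{cases}4\lambda+4\sqrt\lambda,&\lambda\le3-2\sqrt2,\\[2pt] 2+2\lambda,&\lambda\ge3-2\sqrt2.\end{cases}
\]
For small $\lambda$, the dynamics reaches $D_t\le\varepsilon$ from any initial law in time $O(\lambda^{-1/2}\log(2/\varepsilon))$. Langevin dynamics alone has exponent $2\lambda$ when its gap is $\lambda$.

The value of $\nu$ has a heuristic explanation, which the proof does not use. A measure with gap $\lambda$ can have tails as heavy as $e^{-2\sqrt\lambda|x|}$. In such a tail, \eqref{eq:g} behaves like a Fisher--KPP equation with drift, and its front moves at speed $2+2\sqrt\lambda$. The mass of $\pi$ ahead of the front thus decays with exponent $2\sqrt\lambda\,(2+2\sqrt\lambda)=\nu$.

\subsection{Proof of Main Theorem}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

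\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $D_*=\min\{1,D_{t_0}\}$.

\smallskip
1. \emph{A differential inequality.}
Apply \eqref{eq:diss} with $\Phi(z)=z^2$. Using \eqref{eq:gamma} and $\int g(g-\bar g)\,d\pi=0$, we get
\begin{equation}\label{eq:dD}
\frac{dD_t}{dt}\le-2\gamma D_t-2\int g_t(g_t-\bar g_t)^2\,d\pi .
\end{equation}
For $G\in[0,1]$ we have $g\ge G-(G-g)_+$. Moreover $\int(g-\bar g)^2d\pi\ge\Var_\pi g$, and $(g-\bar g)^2\le\bar g^2$ wherever $g<G$. Hence
\begin{equation}\label{eq:bd}
\int g_t(g_t-\bar g_t)^2\,d\pi\ge GD_t-\bar g_t^{\,2}\int(G-g_t)_+\,d\pi .
\end{equation}
Suppose that $\lambda<\infty$, let $\eta,t_1,\ell$ be as in Lemma~\ref{lem:front}, and put $t_2=t_1+\ell$. For $t\ge t_2$ and $u\in[0,t-t_2]$, take $G=1-e^{-u}$. We bound the last integral in \eqref{eq:bd} by Lemma~\ref{lem:fill} with $s=t-\ell-u\ge t_1$, and then by Lemma~\ref{lem:front}. Since $\bar g_t\le17/16$, we obtain, for almost every $t\ge t_2$ and all $u\in[0,t-t_2]$,
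\begin{equation}\label{eq:master}
\frac{dD_t}{dt}\le-2(1+\gamma-e^{-u})D_t+20D_{t_1}e^{-(1-\eta)\nu(t-t_2-u)} .
\end{equation}

2. \emph{Proof of (i).}
If $\gamma\ge1/\delta$, then $2\gamma\ge2(1-\delta)(1+\gamma)\ge(1-\delta)r_*$. In this case \eqref{eq:main} follows from \eqref{eq:dD} and Lemma~\ref{lem:halve} with $k=0$.

Now let $\gamma<1/\delta$. If $\nu>r_*$, lower $\lambda$ until $\nu=r_*=2(1+\gamma)$. The new $\lambda$ is at least $1/9$, so $T$ grows by a factor of at most $4$. We may therefore assume that $\nu=r_*$. This also gives $\lambda\le(1+\gamma)/2\le1/\delta$.

By Lemma~\ref{lem:halve}, there is $t_1\in[t_0,\,t_0+CT\log(2/\delta)]$ with $D_{t_1}\le\delta D_*/20$. Take
\[
\eta=\delta,\qquad u=\log(2/\delta),\qquad t_3=t_2+u,\qquad r=(1-\delta)r_* .
\]
Then $2(1+\gamma-e^{-u})\ge r+\delta$. By \eqref{eq:master}, the function $y(t)=e^{r(t-t_3)}D_t$ satisfies
\[
y'\le-\delta y+20D_{t_1}\quad\text{for almost every }t\ge t_3,\qquad y(t_3)\le D_{t_1}.
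\]
Thus $y(t)\le20D_{t_1}/\delta\le D_*$ for $t\ge t_3$. Finally, \eqref{eq:ell} and $\lambda\le1/\delta$ give $\ell\le CT/\delta$. Hence $t_3\le t_0+CT/\delta$, which proves (i).

\smallskip
3. \emph{Proof of (ii).}
Here $r_*=2(1+\gamma)<\nu$. If $\nu>8r_*$, lower $\lambda$ until $\nu=8r_*$. Choose $\eta\in(0,1/2]$ such that $\beta:=(1-\eta)^2\nu-r_*>0$. We use \eqref{eq:master} with $u=\eta(t-t_2)$. The function $y(t)=e^{r_*(t-t_2)}D_t$ then satisfies
\[
y'\le2e^{-\eta(t-t_2)}y+20D_{t_1}e^{-\beta(t-t_2)},
\]
and Gr\"onwall's inequality gives
\[
y(t)\le e^{2/\eta}(1+20/\beta)\,D_{t_1}\qquad\text{for }t\ge t_2 .
\]
By Lemma~\ref{lem:halve}, we can choose $t_1$ so that $D_{t_1}\le\eta/8$ and the right-hand side is at most $D_*$, with $(t_1-t_0)/T$ depending only on $\eta$ and $\beta$. This proves the first claim, with $t_*=t_2$.

If $\nu\ge8r_*$ held originally, we now have $\nu=8r_*$, and so $1\le\lambda\le4(1+\gamma)$. We can take $\eta=1/2$, which gives $\beta=r_*\ge2$. Both $t_1-t_0$ and $\ell$ are then at most $C\log(e+(1+\gamma)/\kappa)$.
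\end{proof}

\begin{remark}\label{rm:scaling}
For general $\tau_1>0$, the function $g_{t/\tau_1}(x/\sqrt{\tau_1})$ solves \eqref{eq:g} with birth-death frequency one, for the dilated target and proposal. The constants $\tau_2,\lambda,\gamma,\kappa$ are all divided by $\tau_1$. Theorem~\ref{thm:main}(i) therefore holds with
\[
r_*=\min\bigl\{2(\tau_1+\gamma),\,4\lambda+4\sqrt{\lambda\tau_1}\bigr\},\qquad
T=\frac1{\sqrt{\lambda\tau_1}}+\frac1{\tau_1}\log\Bigl(e+\frac{\tau_1}\kappa\Bigr).
\]
\end{remark}

\subsection{Further discussion}\label{sec:discussion}

We now verify Assumption~\ref{asp} for multimodal targets. The proposal only has to be within finite relative entropy of each component.

\begin{proposition}\label{prop:mixture}
Let $\tau_2>0$, and let $\pi=\sum_iw_i\pi_i$ be a mixture of probability densities, each with spectral gap at least $\lambda_0>0$. Suppose that $\KL(\pi_i\,|\,\hat\rho_t)\le H$ for all $i$ and all $t\ge t_0$. Then, for every $\eta\in(0,1/2]$, Assumption~\ref{asp} holds with
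\[
\lambda=(1-\eta)\lambda_0,\qquad b=4,\qquad c=\frac\eta4\,e^{-4(H+1)/\eta}.
\]
\end{proposition}

\begin{proof}
Since $\log_+z\le z$, we have $\int\log_+(\hat\rho_t/\pi_i)\,d\pi_i\le1$, and hence $\int\log_+(\pi_i/\hat\rho_t)\,d\pi_i\le H+1$. Also $\int(\pi/\pi_i)\,d\pi_i\le1$. By Markov's inequality, each of the sets
\[
\{\pi_i>e^{4(H+1)/\eta}\hat\rho_t\}\qquad\text{and}\qquad\{\pi>4\pi_i/\eta\}
\]
has $\pi_i$-measure at most $\eta/4$. Outside their union, $\hat\rho_t\ge c\pi$. So $\pi_i(A_t^c)\le\eta/2$ for every $i$, and $\pi(A_t)\ge1/2$.

Let $f$ be smooth and compactly supported. Splitting its integral over $A_t$ and $A_t^c$ and using Cauchy--Schwarz gives
\[
\Bigl(\int f\,d\pi_i\Bigr)^2\le2\int_{A_t}f^2\,d\pi_i+\eta\int f^2\,d\pi_i .
\]
Together with the spectral gap of $\pi_i$, this yields
\[
(1-\eta)\int f^2\,d\pi_i\le\frac1{\lambda_0}\int|\nabla f|^2d\pi_i+2\int_{A_t}f^2\,d\pi_i .
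\]
Summing with the weights $w_i$ gives \eqref{eq:asp}, which extends to $H^1(\pi)$ by density.
\end{proof}

For strongly log-concave components, \cite[Theorem 3.7]{TL} verifies \eqref{eq:full} when the target has bounded support, with a constant that in general tends to zero as the support grows. The next result holds on all of $\R^d$. It also allows errors in the fitted modes.

\begin{corollary}\label{cor:mixture}
Let $\tau_2=1$ and $\pi=\sum_iw_i\pi_i$ on $\R^d$, where $\pi_i\propto e^{-V_i}$ has mode $\mu_i$ and $mI\preceq\nabla^2V_i\preceq LI$ with $m>0$. Suppose that, for some $\hat w>0$, all $i$ and all $t\ge t_0$,
\[
\hat\rho_t\ge\hat w\,\mathcal N(\,\cdot\,;\hat\mu_i,\Sigma_i),\qquad\text{where}\quad mI\preceq\Sigma_i^{-1}\preceq LI,\quad|\hat\mu_i-\mu_i|^2\le d/m .
\]
Then, for every $\varepsilon\in(0,1)$, every solution satisfies $D_t\le\varepsilon$ once
\[
t-t_0\ge C\Bigl[\frac{dL}m+\log\frac1{\hat w}+\Bigl(1+\frac1{\sqrt m}\Bigr)\log\frac2\varepsilon\Bigr].
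\]
\end{corollary}

\begin{proof}
By the Bakry--\'Emery criterion \cite{BGL}, the bound $\nabla^2V_i\succeq mI$ implies that $\pi_i$ has spectral gap at least $m$. Since $0\le V_i(x)-V_i(\mu_i)\le\frac L2|x-\mu_i|^2$, the maximum of $\pi_i$ is at most that of the density $\mathcal N(\,\cdot\,;0,L^{-1}I)$. Therefore
\[
\log\frac{\pi_i(x)}{\mathcal N(x;\hat\mu_i,\Sigma_i)}\le\frac d2\log\frac Lm+\frac L2|x-\hat\mu_i|^2 .
\]
Integration by parts gives $m\int|x-\mu_i|^2d\pi_i\le\int(x-\mu_i)\cdot\nabla V_i\,d\pi_i=d$. Hence $\int|x-\hat\mu_i|^2d\pi_i\le4d/m$, and
\[
\KL(\pi_i\,|\,\hat\rho_t)\le H:=\log(1/\hat w)+3dL/m .
\]
Proposition~\ref{prop:mixture} with $\eta=1/2$ gives $T\le C(m^{-1/2}+H)$ and $1/r_*\le C(1+m^{-1/2})$. Now apply Theorem~\ref{thm:main}(i) with $\delta=1/2$.
\end{proof}

\begin{remark}
The assumption can also be checked from the tails of $V\in C^2(\R^d)$. Let $\tau_2>0$, and let the proposal be a fixed Gaussian mixture for $t\ge t_0$. Suppose that $U=\frac14|\nabla V|^2-\frac12\Delta V\ge\lambda>0$ outside a closed ball $B$ with $\pi(B)\ge1/2$. For smooth compactly supported $f$,
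\[
0\le\int\bigl|\nabla f-\tfrac12f\nabla V\bigr|^2d\pi=\int|\nabla f|^2d\pi-\int Uf^2\,d\pi .
\]
So Assumption~\ref{asp} holds with $c=\min_B\hat g$ and $b=\max_B(1-U/\lambda)_+$. In particular $r_*\ge2$ as soon as $\lambda\ge1-\sqrt3/2\approx0.134$. Modes missed by the proposal then only lengthen the waiting time.
\end{remark}

\section{Examples}

The following examples show that neither term of $r_*$ can be increased, and that both terms of $T$ are needed. In all of them $t_0=0$ and the proposal does not depend on time. Call $r$ a \emph{uniform exponent} if there is $C'$ such that $D_t\le C'D_0e^{-rt}$ for all solutions and all $t\ge0$. By Theorem~\ref{thm:main} and the monotonicity of $D_t$, every $r<r_*$ is a uniform exponent. For lower bounds we use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:set}
D_t\ge\frac{(\pi(E)-\rho_t(E))^2}{\pi(E)}\qquad\text{whenever }\pi(E)>0 .
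\end{equation}

\subsection{Example 1: Small perturbations of the target}

\begin{proposition}\label{prop:linear}
For any target and any fixed proposal, let $\gamma$ be the largest constant in \eqref{eq:gamma}. Then every uniform exponent is at most $2(1+\gamma)$.
\end{proposition}

\begin{proof}
Let $g_0=1+\epsilon f$, where $|f|\le1$, $\int f\,d\pi=0$ and $0<\epsilon<1$. The function $w_t=g_t-1$ satisfies $|w_t|\le\epsilon$ and
\[
\partial_tw=\mathcal Aw+D_t(1+w)-w^2,\qquad\mathcal A=\cL+\tau_2\cK-1 .
\]
The last two terms are bounded together by $3\epsilon^2$. By Duhamel's formula, $w_t/\epsilon\to e^{t\mathcal A}f$ in $L^2(\pi)$ as $\epsilon\to0$. If $r$ is a uniform exponent, it follows that $\|e^{t\mathcal A}f\|_2^2\le C'e^{-rt}\|f\|_2^2$. By homogeneity and density, this holds for all $f\in L^2(\pi)$ of mean zero. On that subspace the self-adjoint operator $e^{t\mathcal A}$ has norm $e^{-(1+\gamma)t}$, so $r\le2(1+\gamma)$.
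\end{proof}

\subsection{Example 2: The logistic distribution}\label{sec:logistic}

Fix $a>0$, and let $\pi(x)=\frac a4\cosh^{-2}(ax/2)$ on $\R$. This target is smooth and log-concave, and $\cL f=f''-a\tanh(ax/2)f'$. The function $w=\sinh(ax/2)$ satisfies $\cL w=-\frac{a^2}4w$. Let $f$ be smooth, with $f(0)=0$ and $f'$ compactly supported. Integration by parts on each half-line gives
\[
\int(f')^2d\pi-\frac{a^2}4\int f^2\,d\pi=\int\Bigl(f'-\frac{w'}wf\Bigr)^2d\pi\ge0 .
\]
Since $\Var_\pi f\le\int(f-f(0))^2d\pi$ for every smooth $f$, the spectral gap of $\pi$ is at least $\lambda=a^2/4$. Assumption~\ref{asp} holds with this $\lambda$ and $b=c=0$, and $\nu=a(a+2)$.

\begin{proposition}\label{prop:logistic}
For this target, let $\hat\rho$ be any finite Gaussian mixture and let $\tau_2\ge0$. Every solution with compactly supported $g_0$ satisfies $D_t\ge c'e^{-\nu t}$ for some $c'>0$ and all $t\ge0$. Consequently, if $\gamma$ is the largest constant in \eqref{eq:gamma}, the supremum of the uniform exponents is exactly $r_*$.
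\end{proposition}

\begin{proof}
Let $k=1+a$ and $\phi(x)=\cosh(kx)+k\cosh x$. Then $\phi'=2k\sinh((1+a/2)x)\cosh(ax/2)$, so
\[
a\tanh(ax/2)\,\phi'=ak\,(\cosh(kx)-\cosh x),\qquad\text{and hence}\qquad\cL\phi=k\phi .
\]
The truncation $\phi_N=\phi/(1+\phi/N)$ is bounded, and so are its first two derivatives. It satisfies $\cL\phi_N\le k\phi_N$, because $z\mapsto z/(1+z/N)$ is concave and vanishes at $0$. We also have $\cK g\le\hat g$ and $g(\bar g-g)\le(1+D_t)g$. Testing \eqref{eq:g} with $\phi_N$ gives
\[
\frac d{dt}\int\phi_N\,d\rho_t\le(a+2+D_t)\int\phi_N\,d\rho_t+\tau_2\int\phi\,d\hat\rho .
\]
The last integral is finite, and $\int_0^\infty D_t\,dt<\infty$ by Lemma~\ref{lem:halve}. Applying Gr\"onwall's inequality and letting $N\to\infty$, we get $\int\phi\,d\rho_t\le C'e^{(a+2)t}$ for some $C'\ge1$.

Take $X=(a+2)t+\log(4C')$ and $E=\{|x|>X\}$. Then
\[
\rho_t(E)\le2C'e^{(a+2)t-kX}=\tfrac12e^{-aX},\qquad\pi(E)=\frac2{1+e^{aX}}\ge e^{-aX}.
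\]
By \eqref{eq:set}, $D_t\ge\pi(E)/4\ge\frac14(4C')^{-a}e^{-a(a+2)t}$. The last claim follows from this bound, Proposition~\ref{prop:linear} and Theorem~\ref{thm:main}.
\end{proof}

For $a<\sqrt3-1$, these solutions decay with exponent exactly $a(a+2)<2$. This holds even when $\hat\rho$ is the Gaussian approximation at the unique mode and $\tau_2$ is large. So a rate independent of $V$, as in \cite{TL}, is not available on $\R^d$ merely because all modes have been found.

\subsection{Example 3: The uniform distribution on a circle}

Since $1/r_*\le CT$, Theorem~\ref{thm:main} shows that any fixed accuracy is reached in time $O(T)$. To see that this order is optimal, let $\Omega$ be $[-4X,4X]$ with its endpoints identified. Let $\hat\rho=\pi$ be uniform, and let $g_0=2\cdot\mathbf 1_{[-2X,2X]}$. Then $\bar g_t\le2$ and $\cK g_t\le1$.

The function $\phi(x)=\min\{1,\cosh x/\cosh3X\}$ satisfies $\phi''\le\phi$ in the sense of distributions. Hence $y(t)=\int\phi\,d\rho_t$ obeys $y'\le3y+\tau_2$, with $y(0)\le2e^{-X}$. The set $E=\{|x|\ge3X\}$ has $\pi(E)=1/4$ and $\rho_t(E)\le y(t)$. By \eqref{eq:set},
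\[
D_t\ge\frac1{16}\qquad\text{as long as}\qquad(2e^{-X}+\tau_2)\,e^{3t}\le\frac18 .
\]
First take $\tau_2=0$. Assumption~\ref{asp} holds with $\kappa=\infty$ and $\lambda$ equal to the spectral gap of the circle, which is a constant multiple of $X^{-2}$. The time needed to get below $1/16$ is at least $(X-\log16)/3$, which is of order $\lambda^{-1/2}$ for large $X$.

Next take $\tau_2>0$, and take $X$ so large that $2e^{-X}\le\tau_2$. Assumption~\ref{asp} holds with $\lambda=\infty$ and $\kappa=\tau_2$. The time needed is now at least $\frac13\log(1/(16\kappa))$.

\section{Limitations and Further Work}

\begin{itemize}
\item Like the theorem it improves, Theorem~\ref{thm:main} is about the mean-field equation in continuous time. The acceleration comes from the growth of relative densities that are exponentially small in $T$, or smaller for a poor initial law. A particle system of moderate size cannot represent them, and we make no claim about computational cost.
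\item The birth-death term in \eqref{eq:g} uses the normalized density $\pi$. An unknown normalizing constant changes $\tau_1$, with the effect described in Remark~\ref{rm:scaling}.
\item We treat the proposal as given, and do not estimate the time $t_0$ that the hot chain needs to produce it.
\item When $\nu\le2(1+\gamma)$, we identify the exponent but not the subexponential correction to $e^{-\nu t}$. We have not optimized the universal constants.
\end{itemize}

\appendix

\section{Proof of Lemmas}\label{app:lemmas}

We often omit the index $t$. Identities and inequalities for time derivatives hold for almost every $t$.

\subsection{Proof of Lemma~\ref{lem:halve}}

\begin{proof}
Replacing $\lambda$ by $\min\{\lambda,1\}$ at most doubles $T$, so we assume $\lambda\le1$. For $M>0$, the set $\mathcal T_M=\{t\ge t_0:M/2\le D_t\le M\}$ is an interval, because $D_t$ is continuous and nonincreasing. We will bound its length. Put
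\[
h=\log(8+8/\kappa),\qquad\Lambda=\sqrt{2(1+M)/\lambda},\qquad\epsilon=e^{-(\Lambda+2h+2)},
\]
so that $\log(1/\epsilon)\le CT\sqrt{1+M}$. Define
\[
F(z)=\log(1+z/\epsilon),\qquad u=F(g),\qquad Y=\int u\,d\pi .
\]
By Jensen's inequality, $0\le Y\le F(1)$. Formula \eqref{eq:diss} with $\Phi=-F$ gives $Y'=I+J+B$, where the three nonnegative terms are
\begin{gather*}
I=\int|\nabla u|^2d\pi,\qquad B=\int\frac{g(\bar g-g)}{g+\epsilon}\,d\pi,\\
J=\tau_2\iint R_t(x,y)\bigl[\cosh(u(x)-u(y))-1\bigr]\pi(dx)\pi(dy).
\end{gather*}

1. \emph{We claim that}
\begin{equation}\label{eq:Y}
Y'\ge\frac{D}{8\bar g}\qquad\text{on }\mathcal T_M .
\end{equation}
Let $p=\pi(g\le\epsilon)$. Write $B$ in the form \eqref{eq:sym}, and keep only the pairs at which both values of $g$ exceed $\epsilon$. Since $g/(g+\epsilon)\ge1/2$ there,
\begin{align*}
B&\ge\frac18\iint_{\{g>\epsilon\}^2}(g(x)-g(y))^2\,\pi(dx)\pi(dy)
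=\frac14\Bigl[(1-p)\int_{\{g>\epsilon\}}g^2\,d\pi-\Bigl(\int_{\{g>\epsilon\}}g\,d\pi\Bigr)^2\Bigr]\\
&\ge\frac14\bigl[(1-p)(\bar g-p)-1\bigr]\ge\frac14(D-2p\bar g).
\end{align*}
If $p\le D/(4\bar g)$, this gives $B\ge D/8$, and \eqref{eq:Y} follows.

Suppose now that $p>D/(4\bar g)$. Let $u_A$ be the $\pi$-average of $u$ over $A_t$, and put
\[
v=\operatorname{sgn}(u-u_A)\,(|u-u_A|-h)_+ .
\]
For $z\ge0$ we have $\cosh(h+z)-1\ge\cosh h\,(\cosh z-1)\ge e^hz^2/4$. Restrict $J$ to $A_t\times A_t$, where $R_t\ge c$, and apply Jensen's inequality in $y$. This gives
\[
J\ge\tau_2c\,\pi(A_t)\int_{A_t}\bigl[\cosh(u-u_A)-1\bigr]d\pi\ge\frac{\tau_2c\,e^h}8\int_{A_t}v^2\,d\pi\ge b\int_{A_t}v^2\,d\pi .
\]
Since $|\nabla v|\le|\nabla u|$ and $\lambda\le1$, inequality \eqref{eq:asp} yields $I+J\ge\lambda\Var_\pi v$.

We have $|v-(u-u_A)|\le h$. So if $g(x)\ge1/2$ and $g(y)\le\epsilon$, then
\[
v(x)-v(y)\ge u(x)-u(y)-2h\ge\log(1/\epsilon)-2\log2-2h\ge\Lambda .
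\]
By Cauchy--Schwarz, $\frac12\le\int_{\{g\ge1/2\}}g\,d\pi\le\sqrt{\bar g\,\pi(g\ge1/2)}$, so $\pi(g\ge1/2)\ge1/(4\bar g)$. Writing the variance as a double integral, we obtain
\[
I+J\ge\lambda\Lambda^2\,p\,\pi(g\ge1/2)\ge\frac{2(1+M)D}{16\bar g^2}\ge\frac D{8\bar g},
\]
because $\bar g\le1+M$ on $\mathcal T_M$. This proves \eqref{eq:Y}.

\smallskip
2. \emph{The case $M\le2$.}
Let $\varphi(z)=F(1)+F'(1)(z-1)-F(z)$. The ratio
\[
\frac{\varphi(z)}{(z-1)^2}=\int_0^1\frac{1-s}{(1+s(z-1)+\epsilon)^2}\,ds
\]
is decreasing in $z\ge0$, so it is at most $\varphi(0)\le F(1)$. Hence, on $\mathcal T_M$,
\[
0\le F(1)-Y=\int\varphi(g)\,d\pi\le F(1)M .
\]
By \eqref{eq:Y}, $Y'\ge M/32$ on this interval. Therefore $|\mathcal T_M|\le32F(1)\le CT$.

\smallskip
3. \emph{The case $M\ge2$.}
Now \eqref{eq:Y} gives $Y'\ge1/16$. We show that $Y$ also grows exponentially. Let $N=1+F(M)$, so that $N\le CT\sqrt M$. For $z\le M$,
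\[
\frac z{z+\epsilon}=1-e^{-F(z)}\ge\frac{F(z)}{1+F(z)}\ge\frac{F(z)}N .
\]
For $z>M$, concavity gives $F(z)\le F(M)+z/M$. It follows that $F(z)\le N\frac z{z+\epsilon}+\frac zM$ for all $z\ge0$, and so
\[
P:=\int\frac g{g+\epsilon}\,d\pi\ge\frac{Y-1/M}N .
\]
With $a=M/(2N)$, we get $Y'\ge B\ge\bar gP-1\ge\frac M2P-1\ge aY-2$ on $\mathcal T_M$. Adding the inequality $48Y'\ge3$ gives $49Y'\ge1+aY$. Since $1\le1+aY\le1+M/2$, we conclude that
\[
|\mathcal T_M|\le\frac{49}a\log(1+M/2)\le CT\,\frac{\log(1+M)}{\sqrt M}.
\]

4. \emph{Conclusion.}
Summing Step 3 over $M=2^j$, $j\ge1$, shows that the set $\{t\ge t_0:D_t\ge1\}$ has length at most $CT$. After that time, $D_t\le D_*=\min\{1,D_{t_0}\}$. If $D_*=0$, there is nothing more to prove. Otherwise, Step 2 with $M=2^{-j}D_*$, $j=0,\dots,k-1$, shows that each further halving takes time at most $CT$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:front}}

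\begin{proof}
We construct a bounded convex function $\Phi$, supported near $0$, such that $\int\Phi(g_t)\,d\pi$ decays with the stated exponent. Put
\[
n=\frac1\eta\ge2,\qquad\theta=1-\frac\eta2=\frac{2n-1}{2n},\qquad
\epsilon=\min\Bigl\{\frac\eta2,\frac\kappa{16\lambda}\Bigr\},\qquad
S=\frac{n\nu}{2\lambda}=2n\Bigl(1+\frac1{\sqrt\lambda}\Bigr).
\]
Then $\epsilon\le1/4$ and $e^{-\ell}=\epsilon e^{-S-1}$.

\smallskip
1. \emph{An inequality in one variable.}
For $s\ge0$, define
\[
\psi(s)=\min\{s,S\}^n,\qquad W(s)=\int_0^s\psi'(\sigma)^2d\sigma=\frac n{2\theta}\min\{s,S\}^{2n-1},\qquad F(s)=\int_0^se^{\sigma-s}W(\sigma)\,d\sigma .
\]
Then $F+F'=W$ and $F(0)=F'(0)=0$. Since $W$ is nondecreasing, we have $F\le W$ and $F'\ge0$. We claim that
\begin{equation}\label{eq:key}
Q:=\lambda\psi^2+F'-\theta\nu F\ge0 .
\end{equation}
The function $Q$ is locally Lipschitz, $Q(0)=0$, and
\[
Q+Q'=\lambda\psi^2+2\lambda\psi\psi'+(\psi')^2-\theta\nu W .
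\]
For $s<S$ we have $\theta\nu W=\frac\nu2\psi\psi'=(2\lambda+2\sqrt\lambda)\psi\psi'$, so $Q+Q'=(\psi'-\sqrt\lambda\,\psi)^2$. For $s>S$ we have $Q+Q'=S^{2n-1}(\lambda S-n\nu/2)=0$. Thus $e^sQ$ is nondecreasing, which proves \eqref{eq:key}.

\smallskip
2. \emph{The Lyapunov function.}
For $z>0$, let $s=\log_+(\epsilon/z)$, and put $\Phi(z)=F(s)$ and $\Psi(z)=\psi(s)$. Both functions vanish for $z\ge\epsilon$. For $z<\epsilon$,
\[
\Phi'(z)=-\frac{F'(s)}z\le0,\qquad\Phi''(z)=\frac{F'(s)+F''(s)}{z^2}=\frac{\psi'(s)^2}{z^2}=\Psi'(z)^2 .
\]
On $(0,\epsilon e^{-S}]$ the function $\Phi$ is affine and $\Psi$ is constant. Both therefore extend to $z=0$, with $\Phi(0)=W(S)$. The function $\Phi$ is convex and nonincreasing, and $\Phi'$ and $\Psi$ are Lipschitz. We will use three properties:
\begin{equation}\label{eq:Phi}
\lambda\Psi(z)^2+z|\Phi'(z)|\ge\theta\nu\Phi(z),\qquad\Psi(z)^2\le\epsilon|\Phi'(z)|,\qquad\Phi(e^{-\ell})\ge\tfrac12\Phi(0).
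\end{equation}
The first is \eqref{eq:key}. The second follows from Cauchy--Schwarz, since $(\int_z^\epsilon\Psi')^2\le\epsilon\int_z^\epsilon\Phi''$ for $z<\epsilon$. The third follows from $F(S+1)\ge(1-e^{-1})W(S)$.

\smallskip
3. \emph{Dissipation.}
Let $t\ge t_1$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\pi(g_t<1/2)\le4D_t\le\eta/2=1-\theta\le1/4 .
\end{equation}
We estimate the three terms on the right of \eqref{eq:diss}. The first equals $\int|\nabla\Psi(g)|^2d\pi$.

The second is a double integral with a nonnegative integrand. Keep only the pairs with one point in $A_t\cap\{g<\epsilon\}$ and the other in $A_t\cap\{g\ge1/2\}$. The latter set has measure at least $1/4$ by \eqref{eq:cheb}, and $\Phi'(g)=0$ on it. For such pairs, $R_t\ge c$ and the two values of $g$ differ by at least $1/4$. By \eqref{eq:Phi} and the choice of $\epsilon$,
\[
\tau_2\,\cE_t(g,\Phi'(g))\ge\frac{\tau_2c}{16}\int_{A_t}|\Phi'(g)|\,d\pi\ge\frac{\tau_2c}{16\epsilon}\int_{A_t}\Psi(g)^2d\pi\ge\lambda b\int_{A_t}\Psi(g)^2d\pi .
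\]
By \eqref{eq:asp}, the first two terms together are at least $\lambda\Var_\pi\Psi(g)$. Since $\Psi(g)$ vanishes outside $\{g<1/2\}$, Cauchy--Schwarz and \eqref{eq:cheb} give $\Var_\pi\Psi(g)\ge\theta\int\Psi(g)^2d\pi$.

In the third term, $\bar g-g\ge1-\epsilon\ge\theta$ wherever $\Phi'(g)\ne0$. So this term is at least $\theta\int g|\Phi'(g)|\,d\pi$. Adding the three terms and using \eqref{eq:Phi}, we obtain
\[
-\frac d{dt}\int\Phi(g)\,d\pi\ge\theta\int\bigl(\lambda\Psi(g)^2+g|\Phi'(g)|\bigr)d\pi\ge\theta^2\nu\int\Phi(g)\,d\pi .
\]
Since $\theta^2\ge1-\eta$, it follows that
\[
\tfrac12\Phi(0)\,\pi(g_t\le e^{-\ell})\le\int\Phi(g_t)\,d\pi\le e^{-(1-\eta)\nu(t-t_1)}\,\Phi(0)\,\pi(g_{t_1}<1/2).
\]
The lemma follows from \eqref{eq:cheb} at time $t_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fill}}

\begin{proof}
For $t\ge s$, let $G(t)=[1+(e^\ell-1)e^{-(t-s)}]^{-1}$. Then $G'=G(1-G)$, $G(s)=e^{-\ell}$, and $1-e^{-u}\le G(s+\ell+u)\le1$. The function $w_t=g_t/G(t)$ solves
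\[
\partial_tw=\cL w+\tau_2\cK_tw+w\,\bigl(D_t+G(1-w)\bigr).
\]
The last term is nonnegative where $w\le1$. Let $\Phi$ be convex and nonincreasing, zero on $[1,\infty)$, and as regular as in \eqref{eq:diss}. The chain rule shows that $\int\Phi(w_t)\,d\pi$ is nonincreasing. By uniform approximation, so is $\int(1-w_t)_+\,d\pi$. At $t=s+\ell+u$ we get
\[
\int(1-e^{-u}-g_t)_+\,d\pi\le G(t)\int(1-w_t)_+\,d\pi\le\int(1-w_s)_+\,d\pi\le\pi(g_s\le e^{-\ell}).\qedhere
\]
\end{proof}

\section{Existence and Uniqueness}\label{app:wp}

Let $g_0\ge0$ be bounded with $\int g_0\,d\pi=1$, and fix $\Gamma\ge\|g_0\|_\infty$. Write $\tilde g=\min\{g_+,\Gamma\}$, and replace the birth-death term in \eqref{eq:g} by
\[
\mathcal B(g)=\tilde g\Bigl(\int\tilde g^2\,d\pi-\tilde g\int\tilde g\,d\pi\Bigr).
\]
The map $\mathcal B$ is globally Lipschitz on $L^2(\pi)$. The operator $\cK_t$ has norm at most $2$ on this space, since $R_t$ is symmetric and $\int R_t(x,y)\,\pi(dy)\le1$. By the variational theory of linear parabolic equations \cite{LM}, the problem $\partial_tg=\cL g+f$ with $f\in L^2_{\rm loc}([0,\infty);L^2(\pi))$ has a unique solution with the regularity required in Section~2, given by Duhamel's formula. The contraction principle then gives a unique global solution of the modified equation.

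The function $\mathcal B(g)$ has mean zero, vanishes where $g\le0$, and is nonpositive where $g\ge\Gamma$. Testing with $1$, $\min\{g,0\}$ and $(g-\Gamma)_+$ shows that $\int g_t\,d\pi=1$ and $0\le g_t\le\Gamma$. Hence $\mathcal B(g)=g(\bar g-g)$, and $g$ solves \eqref{eq:g}. Any two bounded solutions of \eqref{eq:g} solve the same modified equation when $\Gamma$ is large enough, so they agree if their initial data do.

\begin{thebibliography}{99}

\bibitem{BBCG} D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.}, 13:60--66, 2008.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BD} \'E.~Brunet and B.~Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E}, 56:2597--2604, 1997.

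\bibitem{CLW} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.

\bibitem{CCHHW} J.~A. Carrillo, Y.~Chen, D.~Z. Huang, J.~Huang, and D.~Wei. Fisher--Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693, 2024.

\bibitem{CP} F.~R. Crucinio and S.~Pathiraja. Preservation of log-concavity and convergence of Wasserstein--Fisher--Rao gradient flows. arXiv:2609.18118, 2026.

\bibitem{DP} C.~Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback--Leibler divergence along its Fisher--Rao gradient flow. \emph{Trans. Mach. Learn. Res.}, 2023.

\bibitem{Fisher} R.~A. Fisher. The wave of advance of advantageous genes. \emph{Ann. Eugenics}, 7:355--369, 1937.

\bibitem{GLR} R.~Ge, H.~Lee, and A.~Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. \emph{Advances in Neural Information Processing Systems}, 31, 2018.

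\bibitem{KPP} A.~N. Kolmogorov, I.~G. Petrovskii, and N.~S. Piskunov. \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique. \emph{Bull. Univ. \'Etat Moscou, S\'er. A}, 1:1--25, 1937.

\bibitem{KV} S.~Kondratyev and D.~Vorotnikov. Spherical Hellinger--Kantorovich gradient flows. \emph{SIAM J. Math. Anal.}, 51, 2019. arXiv:1809.03430.

\bibitem{LWZ} M.~Lindsey, J.~Weare, and A.~Zhang. Ensemble Markov chain Monte Carlo with teleporting walkers. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10, 2022. arXiv:2106.02686.

\bibitem{LM} J.-L. Lions and E.~Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications, Vol.~I}. Springer, 1972.

\bibitem{LLN} Y.~Lu, J.~Lu, and J.~Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

\bibitem{LSW} Y.~Lu, D.~Slep\v{c}ev, and L.~Wang. Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. \emph{Nonlinearity}, 36, 2023. arXiv:2211.00450.

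\bibitem{MZ} A.~Mielke and J.-J. Zhu. Hellinger--Kantorovich gradient flows: global exponential decay of entropy functionals. arXiv:2501.17049, 2025.

\bibitem{TL} L.~Tan and J.~Lu. Accelerated Langevin sampling with birth-death process and exploration component. arXiv:2305.05529, 2023.

\bibitem{ALPS} N.~G. Tawn, M.~T. Moores, and G.~O. Roberts. Annealed leap-point sampler for multimodal target distributions. arXiv:2112.12908, 2021.

\end{thebibliography}

\end{document}
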